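# The Worst-Case Efficiency of Overlap Weights with Homoscedastic Pseudo-observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fully observed homoscedastic outcome, overlap weights minimize the total variance of the pairwise treatment comparisons. The same optimality has been stated for pooled Kaplan–Meier pseudo-observations whose limiting conditional variance is constant. We show that it fails, because pseudo-observations are correlated, and we determine by how much. Assume this constant variance and completely independent censoring. With $J$ treatments, the efficiency of overlap weights relative to the best balancing weights is at least $\Omega(J-2)/\{2(J-1)\}$, where $\Omega$ is their relative effective sample size. The bound holds for survival probabilities and restricted means, and for restricted means it is sharp for every $J$ and $\Omega$. With two treatments and restricted means, in any design with propensity scores bounded away from zero, every other bounded tilting function is the unique optimum in some model and beats overlap weights there by an arbitrarily large factor. If the uncensored outcome accounts for at least a fraction $\gamma$ of the conditional variance, the efficiency is at least $4\gamma/(1+\gamma)^2$. This bound is sharp for two treatments and restricted means.

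## 1. Introduction

A weighting analysis of an observational study starts by choosing a target population. Within the class of balancing weights, this amounts to choosing a tilting function of the covariates. When the outcome is fully observed and homoscedastic, overlap weights give the most precise comparisons (Crump et al., 2006; Li, Morgan and Zaslavsky, 2018; Li and Li, 2019). The conclusion is useful because it requires no other knowledge of the outcome distribution.

For censored outcomes, one can apply the weights to jackknife pseudo-observations (Andersen, Klein and Rosthøj, 2003; Andersen, Syriopoulou and Parner, 2017). Zeng, Li, Hu and Li (2023) developed this approach for general balancing weights and multiple treatments. Their Theorem 2 states that overlap weights remain optimal under *generalized homoscedasticity*: the limiting variance of a pseudo-observation, given treatment and covariates, is constant. In related work, Cheng et al. (2022) combined overlap weights with censoring weights. Tenkorang, Duah and Nyarko (2026) showed that covariate-dependent censoring can make the efficiency bound for the overlap population infinite. That failure comes from unequal conditional variances, which generalized homoscedasticity excludes.

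Equal variances, however, say nothing about covariances. All pseudo-observations are computed from one Kaplan–Meier curve, and their dependence subtracts a first-order term from the variance of a weighted average. This term is known (Jacobsen and Martinussen, 2016; Overgaard, Parner and Pedersen, 2017; Overgaard, 2025), and Zeng et al. (2023) include it in their variance estimator. It has been studied as a reason why sandwich standard errors are conservative. But it also depends on the tilting function. We therefore ask: *if the pseudo-observations are exactly homoscedastic, which target populations can be optimal, and how inefficient can the overlap population be?*

In this paper we answer the question under completely independent censoring. The answer depends on the number of treatments. With two treatments and restricted means, any bounded tilting function can be optimal, and the efficiency of overlap weights can be arbitrarily small. With three or more treatments, the correlation cannot cancel the variance of all contrasts at once. A geometric inequality for the regular simplex then gives a positive lower bound, which is sharp for restricted means. In a three-arm trial with equal allocation, for example, the worst-case efficiency is exactly $1/4$. We also characterize the optimal tilting function and give conditions under which overlap weights are optimal or nearly so.

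## 2. Weighted pseudo-observations

### 2.1 Outcomes, designs and assumptions

Consider $N$ independent units with treatment $Z\in\{1,\dots,J\}$, covariates $X$, survival time $T>0$ and censoring time $C>0$. Write $W=(Z,X)$, $e_j(X)=\Pr(Z=j\mid X)$, $S(s)=\Pr(T>s)$ and $G(s)=\Pr(C>s)$. Fix a horizon $t$. The outcome is $Y=1\{T>t\}$ for survival probabilities ($k=1$) and $Y=T\wedge t$ for restricted means ($k=2$). Put $m(W)=E(Y\mid W)$. We assume throughout:

- **(A1)** The $e_j$ are bounded away from zero.
- **(A2)** $C$ is independent of $(T,W)$.
- **(A3)** $S$ and $G$ are continuous, and $S(t)G(t)>0$.

A *design* is a law of $W$ satisfying (A1). A *model* is a law of $(W,T,C)$ satisfying (A1)–(A3). Every model arises from unconfounded potential outcomes: draw $T(j)$ from the law of $T$ given $(Z=j,X)$, independently of $Z$ given $X$.

A *tilt* is a bounded function $h(X)\ge0$ with $Eh=1$, and its balancing weight is $w=h(X)/e_Z(X)$. Since $E(w1\{Z=j\})=1$, the relative effective sample size (Kish, 1965) is
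$$\Omega(h)=(Ew)^2/Ew^2=J^2/Ew^2 .$$
The overlap tilt is $h_0\propto(\sum_j1/e_j)^{-1}$. We write $\Omega=\Omega(h_0)\in(0,1]$, so $\Omega=1$ in a trial with equal allocation. Define $\langle f,f'\rangle_0=E(h_0ff')$. Because $\sum_j1/e_j=J^2/(\Omega h_0)$, the overlap weight is at most $J^2/\Omega$, and
$$Ew^2=\frac{J^2}{\Omega}\|r\|_0^2,\qquad \Omega(h)=\frac{\Omega}{\|r\|_0^2},\qquad r=h/h_0. \tag{2.1}$$

### 2.2 The total variance of the pairwise comparisons

Let $\hat\theta$ be the pooled Kaplan–Meier estimator of $EY$, and let $\hat\theta_i=N\hat\theta-(N-1)\hat\theta_{-i}$ be the pseudo-observations. The estimator $\hat\tau^h_{jj'}$ is the difference between the $w$-weighted means of the $\hat\theta_i$ in arms $j$ and $j'$. Define
$$\kappa(s)=1/G(s)-1,\qquad U_s=\{Y-E(Y\mid T>s)\}1\{T>s\},$$
and put $d_s(W)=E(U_s\mid W)$ and $v_s(W)=E(U_s^2\mid W)$. Note that $EU_s=0$.

The large-sample limit of a pseudo-observation is $Y-\int_0^tU_s\,dM^C(s)/G(s)$, where $M^C$ is the counting process martingale of $C$. Its variance given $W$ is
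$$\sigma^2(W)=\operatorname{var}(Y\mid W)+\int_0^tv_s(W)\,d\kappa(s). \tag{2.2}$$
Generalized homoscedasticity is the following condition.

- **(GH)** $\sigma^2(W)$ equals a constant $\sigma^2>0$.

We use one published limit theorem. For bounded $a(W)$, the sum $N^{-1/2}\sum_ia(W_i)\{\hat\theta_i-m(W_i)\}$ is asymptotically normal with mean zero and variance
$$Q(a)=E\{a^2\operatorname{var}(Y\mid W)\}+\int_0^tS(s)\operatorname{var}(aU_s\mid T>s)\,d\kappa(s). \tag{2.3}$$
This is Theorem 1 and Corollary 1 of Overgaard (2025), applied with one stratum to the correctly specified regression $m(W)+\beta a(W)$ at $\beta=0$. Expanding the variance in the integrand gives
$$Q(a)=E\{a^2\sigma^2(W)\}-\int_0^t\frac{\{E(ad_s)\}^2}{S(s)}\,d\kappa(s). \tag{2.4}$$

Our criterion is
$$V(h)=\sum_{j<j'}Q\big(w[1\{Z=j\}-1\{Z=j'\}]\big).$$
By Slutsky's lemma, $V(h)$ is the total asymptotic variance of the $\hat\tau^h_{jj'}$ about the same weighted contrasts of the $m(W_i)$. This centering, conditional on treatments and covariates, is the one under which overlap weights are optimal without censoring. The efficiency of overlap weights is
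$$\mathrm{Eff}=\inf_hV(h)/V(h_0),$$
with $\mathrm{Eff}=1$ if $V(h_0)=0$.

Let $D(x)$ be the family of functions $s\mapsto d_s(j,x)-d_s(j',x)$, $j<j'$. Give such families the inner product of $L^2(d\kappa/S)$, summed over pairs. Then (2.4) becomes
$$V(h)=E(\Gamma h^2)-\|E(hD)\|^2,\qquad \Gamma(x)=(J-1)\sum_j\frac{\sigma^2(j,x)}{e_j(x)}. \tag{2.5}$$
Under (GH), the first term equals $(J-1)J^2\sigma^2/\Omega(h)$ and is minimized by $h_0$. The second term comes from the correlation between pseudo-observations.

## 3. Theoretical properties

We first give the worst-case efficiency and then describe which tilts can be optimal. All proofs are in the Appendix. Put
$$c_J=\frac{J-2}{2(J-1)}.$$

**Theorem 1.** *Let $J\ge2$.*

*(a) For $k=1,2$, every model satisfying (GH) has $V(h)\ge J^2(J-2)\sigma^2/2$ for all tilts $h$. Consequently,*
$$\mathrm{Eff}\ge c_J\,\Omega .$$

*(b) Let $k=2$ and $\omega\in(0,1]$. The infimum of $\mathrm{Eff}$ over models satisfying (GH) with $\Omega=\omega$ is exactly $c_J\omega$. This remains true if $X$ must take finitely many values and $m(W)$ must be constant.*

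For $J=2$ the bound is zero. In that case the failure occurs in every design, and any other tilt can be the one that wins.

**Theorem 2.** *Let $J=2$ and $k=2$. Fix a design, a tilt $h\ne h_0$ and $\delta>0$. There is a model with this design in which (GH) holds, $m(W)$ and $\operatorname{var}(Y\mid W)$ are constant, $h$ is the unique minimizer of $V$, and $V(h)<\delta V(h_0)$.*

For example, whenever $e_1e_2$ is not constant, inverse probability weights ($h=1$) can be optimal and arbitrarily more precise than overlap weights. Without censoring, overlap weights would be optimal for the same outcomes.

**Remark 1.** These counterexamples do not depend on the centering. When $m(W)$ is constant, every tilt has estimand zero and $V(h)$ is also the unconditional total variance. Estimating the propensity score parametrically changes nothing either, since the corresponding term in Theorem 1 of Zeng et al. (2023) then has coefficient zero. Thus (GH) does not imply the conclusion of their Theorem 2 under either reading of "total variance". That theorem also invokes regularity conditions from a web appendix, which we have not consulted. Our examples have bounded outcomes and weights, survival times with densities, and $S(t)G(t)>0$.

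The models in Theorems 1(b) and 2 have small $G(t)$, and censoring produces most of $\sigma^2$. The next result describes what happens when its share is limited.

**Theorem 3.** *Let $0<\gamma<1$ and $K_\gamma=4\gamma/(1+\gamma)^2$.*

*(a) Let $J\ge2$ and $k\in\{1,2\}$. If (GH) holds and $\operatorname{var}(Y\mid W)\ge\gamma\sigma^2$, then $V$ has a unique minimizer $h^*$, and*
$$\mathrm{Eff}\ge K_\gamma,\qquad \Omega(h^*)\ge K_\gamma\,\Omega .$$

*(b) Let $J=2$ and $k=2$, and fix a design in which $X$ is not degenerate. Consider the models with this design that satisfy (GH) and $\operatorname{var}(Y\mid W)=\gamma\sigma^2$. The infimum of $\mathrm{Eff}$ over them is $K_\gamma$. Every tilt with $\Omega(h)>K_\gamma\Omega$ is the unique minimizer of $V$ in one of them.*

In the setting of (b), apart from the boundary case, effective sample size alone decides whether a tilt can be optimal. The efficiency bound in (a) uses the Kantorovich inequality, as in the theory of least squares with correlated errors (Watson, 1955).

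**Remark 2.** Suppose (GH) holds and $\operatorname{var}(Y\mid W)=\gamma\sigma^2$. Let $R^2=\operatorname{var}\{m(W)\}/\operatorname{var}(Y)$. Averaging (2.2) and using $Ev_s\le\operatorname{var}(Y)$ gives
$$1/\gamma\le1+\kappa(t)/(1-R^2).$$
If $G(t)\ge0.7$ and $R^2\le0.2$, then $\mathrm{Eff}\ge0.95$.

The optimal tilt solves an integral equation, with or without (GH).

**Proposition 1.** *Suppose $\sigma^2(W)>0$. A tilt $h$ minimizes $V$ if and only if, for some constant $\lambda$,*
$$h(X)=\frac{\{\lambda+\langle D(X),E(hD)\rangle\}_+}{\Gamma(X)}\quad\text{almost surely.} \tag{3.1}$$
*If $\operatorname{var}(Y\mid W)$ is bounded away from zero, there is exactly one such tilt. Under (GH), $h_0$ is optimal if and only if $\langle D(X),E(h_0D)\rangle$ is almost surely constant.*

**Remark 3.** Let $\tau_{jj'}(x;s)$ be the difference between the conditional survival probabilities of arms $j$ and $j'$ at time $s$. The $(j,j')$ component of $D(x)$ is
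$$\tau_{jj'}(x;t)-\tau_{jj'}(x;s)\frac{S(t)}{S(s)}\quad(k=1),\qquad \int_s^t\Big\{\tau_{jj'}(x;y)-\tau_{jj'}(x;s)\frac{S(y)}{S(s)}\Big\}dy\quad(k=2).$$
Hence (GH) does imply optimality of overlap weights if these survival differences are free of $x$ at all times up to $t$. By Theorem 2, a constant effect on the restricted mean at $t$ alone is not enough.

For survival probabilities, Theorem 1(a) is sharp when $J=2$, and its constant is within a factor of two of the best one when $J\ge3$.

**Proposition 2.** *Let $k=1$.*

*(a) If $J=2$, then for each $\omega\in(0,1]$ the infimum of $\mathrm{Eff}$ over models satisfying (GH) with $\Omega=\omega$ is zero.*

*(b) If $J\ge3$, the constant $c_J$ in Theorem 1(a) cannot be replaced by any number larger than $(J-2)/J$.*

## 4. A numerical illustration

The failure can be checked by hand in a two-arm trial with light censoring. Take $k=1$, and let all censoring before $t$ occur in $(t/3,2t/3)$. Say that a conditional law of $T$ has *type* $(\pi_1,\pi_2)$ if it is uniform on $(t,2t)$ with probability $\pi_1$, uniform on $(2t/3,t)$ with probability $\pi_2$, and uniform on $(0,t/3)$ otherwise.

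Write $\kappa=\kappa(t)$. In the censoring window, $S(s)$ equals $\bar S=E(\pi_1+\pi_2)$ and $E(Y\mid T>s)$ equals $\mu=E\pi_1/\bar S$. Therefore
$$d_s=\pi_1(1-\mu)-\pi_2\mu,\qquad \sigma^2(W)=\pi_1(1-\pi_1)+\kappa\{\pi_1(1-\mu)^2+\pi_2\mu^2\}. \tag{4.1}$$

Let $X$ be Bernoulli$(1/2)$ and $e_1=e_2=1/2$. When $X=1$, give the two arms types $(1,0)$ and $(0,1)$. When $X=0$, give both arms type $(p,p)$, with $0<p<1/2$. Then $\mu=1/2$, and the choice $\kappa=4p(1-p)/(1-2p)$ yields (GH) with $\sigma^2=\kappa/4$. Since $D=1\{X=1\}$,
$$V(h)=\kappa\left[\frac1{\Omega(h)}-\frac{\{E(h1\{X=1\})\}^2}{\bar S}\right]. \tag{4.2}$$

The table compares $h_0=1$ with $h_1=2\cdot1\{X=1\}$, which gives no weight to half of the trial. Its entries are evaluations of (4.2), and the variance ratio is $8p/(1+4p)$. If the correlation were ignored, the ratio would be 2 in every row.

| $p$ | $G(t)$ | $V(h_0)$ | $V(h_1)$ | $V(h_1)/V(h_0)$ |
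|---|---|---|---|---|
| 0.20 | 0.484 | 0.6857 | 0.6095 | 0.889 |
| 0.10 | 0.690 | 0.2625 | 0.1500 | 0.571 |
| 0.05 | 0.826 | 0.1152 | 0.0384 | 0.333 |
| 0.01 | 0.961 | 0.0206 | 0.0016 | 0.077 |

## 5. Discussion

With uncensored data, homoscedasticity determines the most precisely estimable target population from the design alone. With pooled pseudo-observations it does not, because the optimum also depends on how covariates modify the effect curves. The extremal models are deliberately artificial, and Theorem 3 and Remarks 2 and 3 give conditions under which overlap weights remain a good choice.

Our results concern pooled Kaplan–Meier pseudo-observations under completely independent censoring. They do not cover stratified or outcome-augmented estimators. Two questions remain open for $J\ge3$. For survival probabilities, we have only located the best constant between $c_J$ and $(J-2)/J$. For restricted means, the worst case is exact for each value of $\Omega$, but a particular design may allow a better bound.

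## Appendix: Proofs

For $l=1,\dots,J$, let $u_l$ be the vector indexed by pairs $j<j'$ with entries $(1\{l=j\}-1\{l=j'\})/\sqrt{J-1}$. Then
$$|u_l|=1,\qquad u_l\cdot u_{l'}=-\frac1{J-1}\quad(l\ne l'),\qquad \sum_lu_l=0.$$
Put $A=wu_Z$, and write $A_0$ for this vector when $h=h_0$. Extend $Q$ to vectors by summing over coordinates. Then $V(h)=(J-1)Q(A)$.

### A.1 Proof of Theorem 1(a)

**Lemma 1.** *Under any probability law for $W$, and for any unit vector $n$,*
$$Ew^2-\operatorname{var}(n\cdot A)\ge c_J(Ew)^2 .$$

*Proof.* Let $\zeta_j\in[0,\pi]$ be the angle between $n$ and $u_j$. The left side equals $E(w^2\sin^2\zeta_Z)+\{E(w\cos\zeta_Z)\}^2$. By Jensen's inequality this is at least $|E(we^{i\zeta_Z})|^2$.

The triangle inequality on the sphere gives $|\zeta_j-\zeta_{j'}|\le\Delta$, where $\Delta=\arccos\{-1/(J-1)\}$. So every $\zeta_j$ lies within $\Delta/2$ of their midrange $\bar\zeta$. Since $w\ge0$,
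$$|E(we^{i\zeta_Z})|\ge E\{w\cos(\zeta_Z-\bar\zeta)\}\ge\cos(\Delta/2)\,Ew .$$
Finally, $\cos^2(\Delta/2)=c_J$. ∎

Fix $s$ with $Ev_s>0$; other times contribute nothing. Let $E_s$ and $\operatorname{var}_s$ refer to the law of $W$ reweighted by $v_s/Ev_s$. Choose a unit vector $n$ with $n\cdot E(AU_s)=|E(AU_s)|$. Since $U_s$ has mean zero and vanishes outside $\{T>s\}$, the Cauchy–Schwarz inequality gives
$$|E(AU_s)|^2=\big[E\{(n\cdot A-E_s(n\cdot A))U_s\}\big]^2\le S(s)\,Ev_s\,\operatorname{var}_s(n\cdot A).$$
By Lemma 1, the integrand of (2.3), summed over coordinates, satisfies
$$E(w^2v_s)-\frac{|E(AU_s)|^2}{S(s)}\ge Ev_s\{E_sw^2-\operatorname{var}_s(n\cdot A)\}\ge c_J\frac{\{E(wv_s)\}^2}{Ev_s}.$$

Write $v=\operatorname{var}(Y\mid W)$. The first term of (2.3) is $E(w^2v)\ge c_J\{E(wv)\}^2/Ev$, reading $0/0$ as $0$. Adding these bounds and applying the Cauchy–Schwarz inequality once more,
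$$Q(A)\ge c_J\frac{\{E(wv)+\int E(wv_s)\,d\kappa\}^2}{Ev+\int Ev_s\,d\kappa}=c_J\frac{[E\{w\sigma^2(W)\}]^2}{E\sigma^2(W)}.$$
Under (GH) the right side is $c_JJ^2\sigma^2$. Thus $V(h)\ge(J-1)c_JJ^2\sigma^2$, which is the first claim. The second follows because (2.5) gives $V(h_0)\le(J-1)J^2\sigma^2/\Omega$. ∎

### A.2 Models with a prescribed covariance

**Lemma 2.** *Let $k=2$, fix a design, and let $0<\rho<1-\gamma<1$. Let $B_1,\dots,B_L$ partition the range of $W$ into sets of positive probability. Let $\phi_l(W)$ be bounded and zero outside $B_l$, with $E\phi_l=0$ and $E\phi_l^2=1$. For all small $\varepsilon>0$ there is a model with this design that satisfies (GH), has constant $m(W)$, and has*
$$Q(a)/\sigma^2=Ea^2-\rho\sum_l\{E(a\phi_l)\}^2+O(\varepsilon)Ea^2 \tag{A.1}$$
*uniformly over bounded $a$. If $L=1$, the error term is absent and $\operatorname{var}(Y\mid W)=\gamma\sigma^2$.*

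*Proof.* Rescale time so that $t=2L+1$. Put $\sigma=1/10$ and $\lambda=\rho/(1-\gamma)<1$, and define
$$q_l=\lambda\phi_l^2+(1-\lambda)1_{B_l}/\Pr(B_l),$$
so that $Eq_l=1$. A unit with $W\in B_l$ is *late* with probability $\varepsilon^lq_l(W)$, and *early* otherwise. Early units have $T\in(0,1)$, with a law chosen at the end.

For a late unit in $B_l$, give $Y$ the conditional mean and variance
$$2l+\tfrac12+\frac{c\sqrt\lambda\,\phi_l}{q_l},\qquad \frac{c^2(1-\lambda)}{\Pr(B_l)\,q_l^2}.$$
For a small fixed $c>0$, these are realized by taking $T$ uniform on a subinterval of $(2l+\frac14,2l+\frac34)$. To ensure $S(t)>0$, when $l=L$ mix in a small fixed probability that $T$ is uniform on $(t,t+1)$. Adjust the first uniform component within $(2L,2L+1)$ so that both moments of $Y$ are preserved. This is possible because the prescribed variances are bounded away from zero.

Choose a continuous $G$ such that $\kappa$ increases by $(1-\gamma)\sigma^2c^{-2}\varepsilon^{-l}$ across $[2l-1,2l]$, for $l=1,\dots,L$, and is constant on the remaining intervals of $[0,t]$.

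For $s\in[2l-1,2l]$, the units with $T>s$ are the late units in $B_l,\dots,B_L$. Hence $S(s)=\varepsilon^l\{1+O(\varepsilon)\}$. Since $E\phi_l=0$, we also have $E(Y\mid T>s)=2l+\frac12+O(\varepsilon)$. Uniformly in $W$, it follows that
$$d_s=\varepsilon^l\{c\sqrt\lambda\,\phi_l+O(\varepsilon)\},\qquad v_s=\varepsilon^l\{c^21_{B_l}+O(\varepsilon)\}.$$
Therefore
$$\int v_s\,d\kappa=(1-\gamma)\sigma^2+O(\varepsilon),\qquad \int\frac{\{E(ad_s)\}^2}{S(s)}\,d\kappa=\rho\sigma^2\sum_l\{E(a\phi_l)\}^2+O(\varepsilon)Ea^2 .$$
When $L=1$, all these error terms vanish.

Neither integral depends on the law of the early units. Choose that law so that $m(W)=1/2$ and $\operatorname{var}(Y\mid W)=\sigma^2-\int v_s\,d\kappa$ hold exactly. Late units have conditional probability $O(\varepsilon)$, so the early law needs mean $1/2+O(\varepsilon)$ and variance $\gamma\sigma^2+O(\varepsilon)$. For small $\varepsilon$, a uniform law on a subinterval of $(0,1)$ provides them. Now (2.2) gives (GH), and (2.4) gives (A.1). ∎

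### A.3 Proof of Theorem 1(b)

*The design.* Fix a small $\alpha>0$. Let $X$ equal $*$ with probability $\alpha$, each of $1,\dots,J$ with probability $p/J$, and $0$ otherwise. Allocation is equal when $X\in\{0,*\}$. When $X=j$, arm $j$ has propensity $\alpha$ and each other arm has propensity $(1-\alpha)/(J-1)$. Then
$$\Omega=1-p+p\eta,\qquad \eta=\frac{J^2}{\alpha^{-1}+(J-1)^2/(1-\alpha)}=O(\alpha).$$
Taking $p=(1-\omega)/(1-\eta)$ gives $\Omega=\omega$, and this is a valid design for small $\alpha$.

*The competing tilt.* Set $h(0)=1/2$ and $h(j)=J(1-\alpha)/\{2(J-1)\}$. Both are at most one, so the constraint $Eh=1$ determines a positive value $h(*)$. Let
$$H_j=\{Z=j,\ X\in\{*,j\}\},\qquad F_j=\{Z=j\}\setminus H_j .$$
On $F_j$ the weight is $w=J/2$. As $\alpha\to0$, we have $\Pr(H_j)\to0$ and $\Pr(F_j)\to1/J$. Since $E(w1\{Z=j\})=1$, both $E(w1_{F_j})$ and $E(w1_{H_j})$ tend to $1/2$.

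*The covariance.* Let $B_j=H_j\cup F_{j+1}$, with indices modulo $J$, and let $\xi_j=(u_j\cdot A)1_{B_j}$. Then $\xi_j=w$ on $H_j$ and $\xi_j=-w/(J-1)$ on $F_{j+1}$. So $E\xi_j\to c_J$, $E|\xi_j|\le J$, and $E\xi_j^2\ge\{E(w1_{H_j})\}^2/\Pr(H_j)\to\infty$. Define
$$b_j^2=E\xi_j^2-\frac{(E\xi_j)^2}{\Pr(B_j)},\qquad \phi_j=\frac1{b_j}\Big\{\xi_j-\frac{E\xi_j}{\Pr(B_j)}1_{B_j}\Big\}.$$
These functions satisfy the hypotheses of Lemma 2, and $u_j\cdot E(A\phi_j)=b_j$. Consequently
$$Ew^2-\sum_j|E(A\phi_j)|^2\le\sum_j\Big[E(w^21_{B_j}-\xi_j^2)+\frac{(E\xi_j)^2}{\Pr(B_j)}\Big]\longrightarrow J^2\Big[\frac{1-(J-1)^{-2}}4+c_J^2\Big]=J^2c_J .$$

For overlap weights, $|A_0|\le J^2/\omega$ and $E|\phi_j|\le2J/b_j\to0$. Hence
$$E|A_0|^2-\sum_j|E(A_0\phi_j)|^2\longrightarrow J^2/\omega .$$
Apply Lemma 2 with $\gamma=(1-\rho)/2$. Let $\varepsilon\to0$, then $\rho\to1$, then $\alpha\to0$. The upper limit of $V(h)/V(h_0)$ is at most $c_J\omega$, and part (a) gives the reverse inequality. ∎

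### A.4 Proof of Proposition 1

By (2.3), $V$ extends to a nonnegative continuous quadratic form on $L^2(X)$, so it is convex. By (2.5), half its gradient at $h$ is $\psi=\Gamma h-\langle D,E(hD)\rangle$. Thus $h$ is optimal if and only if $E(\psi h')\ge E(\psi h)$ for all tilts $h'$.

Taking normalized indicators for $h'$ shows that this holds if and only if, for some $\lambda$, we have $\psi\ge\lambda$ with equality on $\{h>0\}$. That is (3.1). Under (GH), $\Gamma h_0$ is a positive constant, which gives the criterion for $h_0$.

If $\operatorname{var}(Y\mid W)$ is bounded away from zero, $V$ is strongly convex. It then has a unique minimizer on the closed convex set $\{h\in L^2:h\ge0,\ Eh=1\}$. The same argument shows that this minimizer satisfies (3.1). It is bounded, because $\|D(X)\|$ and $1/\Gamma$ are bounded. ∎

### A.5 Proofs of Theorems 2 and 3

*Theorem 3(a).* Proposition 1 gives existence and uniqueness. By (2.3) and (2.4), $\gamma\sigma^2Ea^2\le Q(a)\le\sigma^2Ea^2$. Using (2.1), we can therefore write
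$$V(h)=\frac{(J-1)J^2\sigma^2}{\Omega}\langle r,Mr\rangle_0, \tag{A.2}$$
where $M$ is self-adjoint and $\gamma I\le M\le I$.

For every tilt, $1=\langle r,1\rangle_0^2\le\langle r,Mr\rangle_0\langle1,M^{-1}1\rangle_0$. The Kantorovich inequality for the unit vector $1$ states that $\langle1,M1\rangle_0\langle1,M^{-1}1\rangle_0\le1/K_\gamma$. Together these give $\mathrm{Eff}\ge K_\gamma$.

Now let $r=h^*/h_0$ and $\chi=\|r\|_0^2-1=\|r-1\|_0^2$. Optimality gives $\langle Mr,r-1\rangle_0\le0$. Since $\|2M-(1+\gamma)I\|\le1-\gamma$,
$$(1+\gamma)\chi\le(1-\gamma)\sqrt{\chi(1+\chi)}.$$
Hence $1/(1+\chi)\ge K_\gamma$, which by (2.1) is the second claim.

*A construction for two treatments.* Let $J=2$ and $k=2$. Given a tilt $h$, put $r=h/h_0$ and $\chi=\|r\|_0^2-1$. For $z\in(0,1)$ define
$$f=r-1+z,\qquad \rho=\frac{\chi+z^2}{\chi+z}\in(0,1).$$
Then $\|f\|_0^2=\chi+z^2$, $\langle f,r\rangle_0=\chi+z$ and $\langle f,1\rangle_0=z$.

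Here $A_0$ is a scalar with $E(A_0\mid X)=0$ and $E(A_0^2\mid X)=4h_0/\Omega$. For any $\gamma\in(0,1-\rho)$, apply Lemma 2 with $L=1$ and $\phi_1=A_0f/\{E(A_0^2f^2)\}^{1/2}$. In the resulting model, (A.2) holds exactly with
$$Mg=g-\frac{\langle f,g\rangle_0}{\chi+z}\,f .$$
This operator is positive definite, and $Mr=1-z$ is constant. For any $r'$ with $\langle r',1\rangle_0=1$, it follows that
$$\langle r',Mr'\rangle_0=1-z+\langle r'-r,M(r'-r)\rangle_0 .$$
So $h$ is the unique minimizer of $V$, and
$$\mathrm{Eff}=\frac{1-z}{1-z^2/(\chi+z)}. \tag{A.3}$$

*Theorem 2.* If $h\ne h_0$, then $\chi>0$, and (A.3) tends to zero as $z\to1$.

*Theorem 3(b).* For a given $\gamma$, the requirement $\rho<1-\gamma$ is equivalent to $z^2-(1-\gamma)z+\gamma\chi<0$. At $z=(1-\gamma)/2$ it reads $1+\chi<1/K_\gamma$, that is, $\Omega(h)>K_\gamma\Omega$. This proves the claim about tilts.

Since $X$ is not degenerate, there is a set $B$ with $0<E(h_01_B)\le1/2$. Mixtures of $r=1$ and $r=1_B/E(h_01_B)$ realize every $\chi\in(0,1)$. Take $\chi=z^2$. The requirement becomes $z<(1-\gamma)/(1+\gamma)$, and (A.3) equals $1-z^2$. This tends to $K_\gamma$ as $z$ increases to its bound. ∎

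### A.6 Proof of Proposition 2

(a) Keep the types and the value of $\kappa$ from Section 4. Take $\Pr(X=1)=\omega/2$, equal allocation at $X=1$, and $4e_1e_2=\omega/(2-\omega)$ at $X=0$. Then $\Omega=\omega$ and $\mu=1/2$, so (GH) and (4.2) still hold, with $\bar S=\omega/2+(2-\omega)p$. For $h\propto1\{X=1\}$,
$$\frac{V(h)}{V(h_0)}=\frac{2/\omega-1/\bar S}{1/\omega-1/(4\bar S)}\longrightarrow0\qquad(p\to0).$$

(b) Use the censoring window of Section 4, and fix $\kappa>0$ and $\beta\in(0,1)$. Let $X$ be binary with $\Pr(X=0)=\beta$, and use equal allocation at $X=0$. At $X=1$, let $e_1=\alpha$ and let the other arms be equally likely. Then $\Omega\to\beta$ as $\alpha\to0$.

Let $H=\{Z=1,X=1\}$ and $q=\Pr(H)$. Assign type $(0,1)$ on $H$ and type $(p,0)$ elsewhere. Then $\bar S=q+p(1-q)$ and $\mu=p(1-q)/\bar S$. By (4.1), (GH) is the equation
$$\kappa\mu^2=p(1-p)+\kappa p(1-\mu)^2 .$$
Substitute $p=yq^2$ and divide by $q^2$. As $\alpha\to0$, the two sides converge locally uniformly to $\kappa y^2$ and $(1+\kappa)y$. By the intermediate value theorem, there are exact solutions with $y\to1+1/\kappa$. Along them, $\mu/q\to1+1/\kappa$ and $\sigma^2\sim(1+\kappa)p$, which has order $q^2$.

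The vector $A_0$ stays bounded and has mean zero. Also, $d_s$ equals $-\mu$ on $H$ and $p(1-\mu)$ elsewhere. So $|E(A_0d_s)|^2/\bar S=O(q^3)=o(\sigma^2)$, and (2.4) gives $\Omega\,Q(A_0)/\sigma^2\to J^2$.

Now take $h=1\{X=1\}/(1-\beta)$. On $H$ we have $AU_s=-(\mu/q)u_1$. Bound the variance in the integrand of (2.3) by the second moment about this value:
$$Q(A)\le p\,E(w^21_{H^c})+\kappa p\,E\big\{|(1-\mu)A+(\mu/q)u_1|^21_{H^c}\big\}.$$
Divide by $\sigma^2$ and let $\alpha\to0$, then $\kappa\to\infty$, then $\beta\to0$. The right side tends to $|(J-1)u_2+u_1|^2=J(J-2)$. Hence the infimum of $\mathrm{Eff}/\Omega$ is at most $(J-2)/J$. ∎

## References

Andersen, P. K., Klein, J. P. and Rosthøj, S. (2003). Generalised linear models for correlated pseudo-observations, with applications to multi-state models. *Biometrika* **90**, 15–27.

Andersen, P. K., Syriopoulou, E. and Parner, E. T. (2017). Causal inference in survival analysis using pseudo-observations. *Statistics in Medicine* **36**, 2669–2681.

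Cheng, C., Li, F., Thomas, L. E. and Li, F. (2022). Addressing extreme propensity scores in estimating counterfactual survival functions via the overlap weights. *American Journal of Epidemiology* **191**, 1140–1151.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2006). Moving the goalposts: Addressing limited overlap in the estimation of average treatment effects by changing the estimand. NBER Technical Working Paper 330.

Jacobsen, M. and Martinussen, T. (2016). A note on the large sample properties of estimators based on generalized linear models for correlated pseudo-observations. *Scandinavian Journal of Statistics* **43**, 845–862.

Kish, L. (1965). *Survey Sampling*. Wiley, New York.

Li, F. and Li, F. (2019). Propensity score weighting for causal inference with multiple treatments. *Annals of Applied Statistics* **13**, 2389–2415.

Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. *Journal of the American Statistical Association* **113**, 390–400.

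Overgaard, M. (2025). A comparison of Kaplan–Meier-based inverse probability of censoring weighted regression methods. *Lifetime Data Analysis*. Results numbered as in arXiv:2412.07495.

Overgaard, M., Parner, E. T. and Pedersen, J. (2017). Asymptotic theory of generalized estimating equations based on jack-knife pseudo-observations. *Annals of Statistics* **45**, 1988–2015.

Tenkorang, N., Duah, E. and Nyarko, B. (2026). Limited follow up overlap in causal survival analysis: Censoring-adjusted weighting for restricted mean survival time. arXiv:2611.19743.

Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika* **42**, 327–341.

Zeng, S., Li, F., Hu, L. and Li, F. (2023). Propensity score weighting analysis of survival outcomes using pseudo-observations. *Statistica Sinica* **33**, 2161–2184. Results numbered as in arXiv:2103.00605.
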